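# Higher-Order Stratonovich Corrections for Structured Stochastic Uncertainty: An Exact Criterion and Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear time-invariant system in feedback with $n$ white multiplicative gains. Filo and Bamieh showed that, for a Lipschitz impulse response, the Stratonovich loop is an Itô loop with an extra static feedback that is linear in the noise covariance. We determine how far this conversion extends when the Stratonovich loop is defined by piecewise linear interpolation of the noise. For square-integrable impulse responses, we give a finite frequency-domain test that is necessary and sufficient for a conversion to exist at all noise intensities. The extra feedback is then a polynomial in the intensity, of degree bounded in terms of $n$ alone. It is linear if the impulse response is $L^3$ near the origin, and the exponent 3 is sharp. For independent gains it is given by principal minors of the transfer matrix, and its largest possible degree is exactly $n$. For repeated gains, we construct systems whose degree is exponential in $n$. Omitting the higher-order terms can reverse the mean-square stability verdict in either direction.

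## I. INTRODUCTION

White multiplicative gains model parameters that fluctuate quickly. In continuous time they require a stochastic interpretation. The usual reason for choosing that of Stratonovich is the theorem of Wong and Zakai [2], which obtains it as the limit of ordinary equations driven by interpolated noise.

Filo and Bamieh [1] study such gains without a state space realization. Their loop is

$$y=\mathcal M(dw+dr),\qquad dr=d\Gamma\,y,$$

where $\mathcal M$ is a causal Linear Time-Invariant (LTI) system with impulse response $M$, and $\Gamma$ is a diagonal matrix of Wiener processes with covariance $\mathbf\Gamma$. For Lipschitz $M$, their Theorem 1 converts the Stratonovich loop to an Itô loop by adding the static feedback

$$G=\tfrac12\,\mathbf\Gamma\circ M(0).\tag{1}$$

Their Theorem 2 then decides Mean-Square Stability (MSS) using the forward block $(I-\mathcal MG)^{-1}\mathcal M$. That test involves only $H^2$ quantities, whereas (1) involves a point value of $M$. It is therefore natural to ask which square-integrable $M$ admit a conversion, and which feedback gains can occur.

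We should note the closest related results. Wong–Zakai theorems for Volterra equations were proved by Tudor [3] for kernels associated with fractional Brownian motion, and by Lee, Jang and Park [4] for nonlinear equations whose matrix kernel has a derivative of bounded variation. The correction in [4] is the analog of (1). For a scalar power-law kernel, Bayer et al. [5] obtain convergence after subtracting a divergent term. In their simple rough volatility model, that term is needed exactly when the two driving noises are correlated. Corrections of higher order in the noise also have precedents. Sussmann [6] produces them for ordinary differential equations by special approximations of the noise, and Hairer and Pardoux [7] find them in the renormalized stochastic heat equation.

Power counting, as in [5], [7], allows more and more correction terms as the kernel approaches the limit of square integrability. Our goal is to determine which terms survive when nothing is subtracted. We obtain an exact criterion with no smoothness or scaling assumption on $M$, a bound on the degree that does not depend on the strength of the singularity, and lower bounds on that degree. To our knowledge, these results are new.

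Sections II and III fix the notation and the problem, and Section IV states the results. Section V constructs the examples. Sections VI and VII prove the two criteria, and Section VIII concludes.

## II. Preliminaries and Notation

### Notation Summary

**1) Norms and Constants.** The symbol $|\cdot|$ denotes the Euclidean or spectral norm, $*$ the transpose, $\circ$ the Hadamard product, and $\mathcal D(v)$ the diagonal matrix with diagonal $v$. Constants $C$ may change from line to line and never depend on the partition.

**2) Convolutions.** We write $(\mathcal M\,dr)(t)=\int_0^tM(t-\tau)\,dr(\tau)$ and $\mathcal Mv=\mathcal M(v\,dt)$. Impulse responses vanish for $t<0$, and a hat denotes the Laplace transform. The norm of convolution with $\Phi$ on $L^2[0,\Delta]$ is $\|\Phi\|_\Delta$. We set $\eta(\Delta)=\|M\|_{L^2[0,\Delta]}$.

**3) Partitions.** A partition $\mathcal P$ of $[0,T]$ has cells $I_j=[t_j,t_{j+1})$ of lengths $\Delta_j$, and mesh $|\mathcal P|=\max_j\Delta_j$. In the partition *with step $\Delta$*, all cells have length $\Delta$, except that the last may be shorter.

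**4) Moment Polynomials.** Let $\xi\sim\mathcal N(0,\mathbf\Gamma)$ and $Z=\mathcal D(\xi)$. For an $n\times n$ matrix $N$, define

$$Q_k(N)=\mathbb E\big[(ZN)^{2k-1}Z\big],\qquad k\ge1.$$

Its entries are homogeneous of degree $2k-1$ in $N$, and $Q_1(N)=\mathbf\Gamma\circ N$.

**5) Principal Minors.** For nonempty $S\subset\{1,\dots,n\}$, let $N_S$ be the principal submatrix and set

$$\Psi_S(N)=\det(N_S)\,\operatorname{adj}(N_S).$$

Adjugates are padded with zeros to size $n\times n$. The adjugate of a $1\times1$ matrix is 1.

**6) Regular Transfer Functions.** We call $F(s)$ *regular of order $k$* if $(\operatorname{Re}s)^k|F(s)|$ is bounded on some right half-plane and $s^kF(s)$ converges as $s\to+\infty$ along the real axis. This adapts Weiss's notion of a regular transfer function [8].

## III. Problem Formulation

We work under two assumptions.

- **Assumption 1.** $M$ is real and $n\times n$, and $e^{-at}M(t)\in L^2(\mathbb R^+)$ for some $a\ge0$.
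- **Assumption 2.** $\Gamma(t)=\mathcal D(\boldsymbol\gamma(t))$, where $\boldsymbol\gamma$ is a Wiener process with covariance $\theta\mathbf\Gamma t$. The matrix $\mathbf\Gamma$ is positive semidefinite, and $\theta>0$ is the *intensity*.

Given a partition, put $\Xi(t)=(\Gamma(t_{j+1})-\Gamma(t_j))/\Delta_j$ on $I_j$. For an exogenous signal $f$, the *interpolated loop* is the pathwise Volterra equation

$$y_{\mathcal P}=f+\mathcal M\,dr_{\mathcal P},\qquad dr_{\mathcal P}=\Xi\,y_{\mathcal P}\,dt.\tag{2}$$

The *Itô loop with gain $G$* is

$$y=f+\mathcal M\,dr,\qquad dr=d\Gamma\diamond_I y+Gy\,dt,\tag{3}$$

where $\diamond_I$ marks the Itô interpretation. It has a unique square-integrable predictable solution. Indeed, by the Itô isometry, (3) is a contraction for large $\lambda$ in the norm

$$|\!|\!|y|\!|\!|_\lambda^2=\mathbb E\int_0^Te^{-2\lambda t}|y|^2dt.$$

**Definition 1.** The pair $(M,\theta\mathbf\Gamma)$ is *convertible with gain $G$* if, for every $T$, every deterministic $f\in L^2[0,T]$, and every bounded measurable deterministic $\psi$,

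$$\mathbb E\int_0^T|y_{\mathcal P}-y|^2dt\to0,\qquad \mathbb E\Big|\int_0^T\psi^*(dr_{\mathcal P}-dr)\Big|^2\to0\tag{4}$$

as $|\mathcal P|\to0$.

The gain is determined by (4) along any one sequence of partitions. Two gains would satisfy $(G-G')\mathbb Ey=0$, and $\mathbb Ey=(I-\mathcal MG)^{-1}f$ is arbitrary. Our convergence proof also covers the input $f=\mathcal M\,dw$ of [1], with $w$ independent of $\boldsymbol\gamma$.

In [1], Stratonovich integrals are defined by trapezoidal sums. These evaluate $M(0)$, which has no meaning under Assumption 1. All results below concern Definition 1, which gives the same loop as [1] when $M$ is Lipschitz.

## IV. Main Results

### A. Conversion for Square-Integrable Systems

**Theorem 1.** *For each $n$ there is an integer $\kappa=\kappa(n)$ such that, under Assumptions 1 and 2, the following are equivalent.*

*(a) $(M,\theta\mathbf\Gamma)$ is convertible for $\kappa$ distinct values of $\theta>0$.*

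*(b) $(M,\theta\mathbf\Gamma)$ is convertible for every $\theta>0$.*

*(c) $Q_k(\hat M(s))$ is regular of order $k$ for $k=1,\dots,\kappa$.*

*In that case $Q_k(\hat M)$ is regular of order $k$ for every $k$, the limits $L_k=\lim_{s\to+\infty}s^kQ_k(\hat M(s))$ vanish for $k>\kappa$, and the gain is*

$$G(\theta)=\sum_{k=1}^{\kappa}\frac{\theta^k}{(k+1)!}\,L_k.\tag{5}$$

*If $M\in L^p[0,1]$ with $2<p<\infty$, the conditions with $k>\lceil1/(p-2)\rceil$ hold automatically, with $L_k=0$.*

Section VI contains the proof.

**Remark IV.1.** If $M\in L^3[0,1]$, only the condition on $\mathbf\Gamma\circ\hat M$ remains. In particular, if $\mathbf\Gamma\circ M(t)$ has a limit as $t\downarrow0$, the loop is convertible and its gain at $\theta=1$ is half that limit. This extends (1).

**Remark IV.2.** Formula (5) remains necessary if only the first limit in (4) is required, provided no nonzero vector is annihilated by $M(t)$ for almost all $t$. This is proved in Appendix C.

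### B. Independent Gains

For $\mathbf\Gamma=\mathcal D(\sigma_1^2,\dots,\sigma_n^2)$, write $\sigma_S^2=\prod_{i\in S}\sigma_i^2$.

**Theorem 2.** *Let $M$ satisfy Assumption 1.*

*(a) If $\mathbf\Gamma$ is diagonal and the conditions of Theorem 1 hold, then $G(\theta)$ has degree at most $n$.*

*(b) $(M,\mathbf\Gamma)$ is convertible for every diagonal $\mathbf\Gamma$ if and only if $\Psi_S(\hat M)$ is regular of order $|S|$ for every nonempty $S$. The gain is then*

$$G=\sum_{S\ne\emptyset}\frac{\sigma_S^2}{(|S|+1)!}\ \lim_{s\to+\infty}s^{|S|}\det\hat M_S(s)\,\operatorname{adj}\hat M_S(s).\tag{6}$$

Section VII contains the proof. The singletons in (6) reproduce (1).

### C. Lower Bounds on the Degree

The next two theorems show that the higher-order terms do occur.

**Theorem 3.** *Let $P$ be the permutation matrix of an $n$-cycle, and let $\hat M(s)=s^{-\beta}P$ with $\beta>1/2$. The loop is convertible for every diagonal $\mathbf\Gamma$ if and only if $\beta\ge n/(2n-1)$. At equality,*

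$$G=\frac{\sigma_1^2\cdots\sigma_n^2}{(n+1)!}\,P^{-1}.\tag{7}$$

*Consequently, the largest degree of (5) for $n$ independent gains is exactly $n$. Among systems with $M\in L^p[0,1]$, $2<p<\infty$, it is exactly $\min\{n,\lceil1/(p-2)\rceil\}$.*

For $n=1$, (7) is the classical correction $\sigma^2/2$. For $n=2$ we have $\mathbf\Gamma\circ M\equiv0$ and $M\in L^p[0,1]$ for every $p<3$, yet $G=\sigma_1^2\sigma_2^2P/6$. Hence the exponent in Remark IV.1 cannot be lowered.

**Theorem 4.** *Let $m\ge1$, $n=44m$ and $d=3\cdot2^m+m-2$. There are a singular covariance $\mathbf\Gamma$, describing repeated copies of independent gains, and a real $n\times n$ matrix $N$ such that*

$$Q_k(N)=0\quad(k\ne d),\qquad N\,Q_d(N)\ne0.$$

*For $\hat M(s)=s^{-\beta}N$ with $\beta>1/2$, the loop is convertible at all intensities if and only if $\beta\ge d/(2d-1)$. At equality,*

$$G(\theta)=\frac{\theta^d}{(d+1)!}\,Q_d(N).$$

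*In particular, any $\kappa$ valid in Theorem 1 satisfies $\kappa(n)\ge2^{n/44}$ for all $n\ge44$.*

Since $NQ_d(N)\ne0$, this correction changes the mean output of the loop.

### D. Mean-Square Stability

With $f=\mathcal M\,dw$, the limit loop (3) is an Itô loop with forward block $\hat H=(I-\hat MG)^{-1}\hat M$. It is MSS if its variances are bounded, uniformly in time, by a constant times the largest variance of $dw$. When $G=0$, the test of [1] asks for a finite $H^2$ norm and for $\rho(\mathbb L)<1$, where

$$\mathbb L(X)=\mathbf\Gamma\circ\int_0^\infty MXM^*dt.$$

**Theorem 5.** *Let $n=2$, $\theta\mathbf\Gamma=I$ and $\epsilon>0$. Among convertible systems with $\mathbf\Gamma\circ M\equiv0$ and $M\in L^p[0,1]$ for all $p<3$, there are*

*(a) one with finite $H^2$ norm and $\rho(\mathbb L)<\epsilon$ whose limit loop is not MSS;*

*(b) one with a pole in the open right half-plane whose limit loop is MSS.*

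The first-order rule gives $G=0$ for both systems, and so gives the wrong verdict for both.

## V. Application to Fractional-Order Systems

Here we deduce Theorems 3–5 from Theorems 1 and 2. The impulse response of $s^{-\beta}$ is a multiple of $t^{\beta-1}$, which satisfies Assumption 1 when $\beta>1/2$.

### A. Rings: Proof of Theorem 3

All proper principal minors of $P$ vanish, and $\det P=\pm1$. The only nonzero $\Psi_S(\hat M)$ is therefore

$$(\det\hat M)^2\hat M^{-1}=s^{-(2n-1)\beta}P^{-1}.$$

It is regular of order $n$ exactly when $(2n-1)\beta\ge n$. At equality, (6) gives (7).

The critical ring of size $k$ has impulse response proportional to $t^{-(k-1)/(2k-1)}$. This lies in $L^p[0,1]$ exactly when $k<1+1/(p-2)$, that is, when $k\le\lceil1/(p-2)\rceil$. Padding such a ring with zeros attains the upper bounds of Theorems 1 and 2(a). ∎

### B. Exponential Degree: Proof of Theorem 4

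We use the fact that a circular complex Gaussian satisfies $\mathbb E[\zeta^a\bar\zeta^b]=0$ for $a\ne b$, a familiar source of examples in the study of Gaussian moments [9]. It lets a moment test whether a counter returns to zero. We combine it with the standard doubling construction for counter systems.

*1) The graph.* Take distinct letters $\mathsf g_0,\dots,\mathsf g_m$, $\mathsf z$, and $\mathsf a_j,\mathsf b_j,\mathsf c_j$ for $1\le j\le m$. An occurrence of a letter has sign $-1$ if it is barred and $+1$ otherwise. With $X_j=\mathsf a_j\mathsf b_j\mathsf c_j$, consider the word

$$\bar{\mathsf g}_0\cdots\bar{\mathsf g}_m\;X_1\;\mathsf g_0\,[\bar X_1X_2X_2]\,\mathsf g_1\cdots[\bar X_{m-1}X_mX_m]\,\mathsf g_{m-1}\,[\bar X_m]\,\mathsf g_m\;\mathsf z .$$

Its $11m$ positions are the vertices. There is an edge from each position to the next, and an edge from the last position of each bracket to the first position of that bracket.

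A walk is *balanced* if, for each letter, the signs of its occurrences sum to zero. A walk with at least two vertices is *admissible* if it becomes balanced after possibly changing the signs of its first and last terms. In an admissible walk, every letter occurs an even number of times.

*2) There is exactly one admissible walk.* An admissible walk avoids $\mathsf z$, by parity.

Suppose it also avoids every letter $\mathsf g_j$. It then stays in the initial $X_1$ or in one bracket, where each letter has a fixed sign. Every letter that occurs must therefore occur at an end of the walk, so at most two letters occur. Any three consecutive vertices there carry distinct letters. The walk thus consists of two vertices with distinct letters, which contradicts parity.

So some letter $\mathsf g_j$ occurs. Neither of its two vertices lies on a cycle, so the walk visits both. It then passes through $\mathsf g_0$, and hence also through $\bar{\mathsf g}_0$. It therefore visits every $\bar{\mathsf g}_i$, and hence also $\mathsf g_m$. Thus it runs from $\bar{\mathsf g}_0$ to $\mathsf g_m$.

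Let it traverse the $j$th bracket $\nu_j$ times. The letters of $X_j$ do not occur at its ends, so their balance gives $\nu_1=1$ and $\nu_{j+1}=2\nu_j$. This determines the walk. It is balanced, and its number of terms is

$$2(m+1)+6\sum_{j=1}^m2^{j-1}=2d.$$

*3) Real gains.* Give each letter $\ell$ two standard Gaussians $\xi_\ell,\xi'_\ell$, all independent. A vertex $v$ with letter $\ell$ and sign $\varepsilon$ receives four channels, and we set

$$Z_v=\mathcal D(\xi_\ell,\xi_\ell,\xi'_\ell,\xi'_\ell),\qquad U_v=\begin{bmatrix}I_2&\varepsilon J\end{bmatrix},\qquad V_v=\begin{bmatrix}I_2\\I_2\end{bmatrix},$$

where $J$ is rotation by $\pi/2$. This defines $\mathbf\Gamma$. The matrix $\zeta_v=U_vZ_vV_v$ represents the complex number $\xi_\ell+i\varepsilon\xi'_\ell$.

Let $U,V$ be block diagonal with these blocks. Let $B$ have block $I_2$ in position $(v,u)$ for each edge $u\to v$, and zero blocks elsewhere. Put $N=VBU$.

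The $(v,u)$ block of $(ZN)^{2k-1}Z$ is the sum, over walks $u=v_1,\dots,v_{2k}=v$, of

$$Z_vV_v\,\zeta_{v_{2k-1}}\cdots\zeta_{v_2}\,U_uZ_u.$$

Each entry of $Z_v$ is a linear combination of the complex numbers $\zeta_v$ and $\bar\zeta_v$, and likewise for $Z_u$. Each entry of the middle product is a linear combination of that complex product and its conjugate. The expectation therefore vanishes unless the walk is admissible. Hence $Q_k(N)=0$ for $k\ne d$.

The $(\mathsf g_m,\bar{\mathsf g}_0)$ block of $UQ_d(N)V$ is the expectation of the product of the $\zeta$'s along the balanced walk. This is a positive multiple of $I_2$. The edge to $\mathsf z$ and the injectivity of $V$ now give $NQ_d(N)V=VB\,UQ_d(N)V\ne0$.

*4) The system.* Since $Q_k(\hat M)=s^{-(2k-1)\beta}Q_k(N)$, Theorem 1 gives the criterion and the gain. For general $n\ge44$, take $m=\lfloor n/44\rfloor$, pad with zeros, and use $d\ge2^{m+1}$. ∎

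### C. Stability: Proof of Theorem 5

Let $P$ be the $2\times2$ swap and $\hat M=\hat mP$. Suppose that $s^{2/3}\hat m(s)\to1$ as $|s|\to\infty$ in a right half-plane. Theorem 2 gives $G=P/6$, so

$$\hat H=\hat hP,\qquad \hat h=\frac{\hat m}{1-\hat m/6}.$$

By the Itô isometry, the variances $\mathbf y$ of $y$ and $\mathbf w$ of $dw$ satisfy

$$\mathbf y(t)=\int_0^th^2(t-\tau)\big(\mathbf w(\tau)+\mathbf y(\tau)\big)d\tau.$$

The limit loop is thus MSS if $\|h\|_2<1$, and is not MSS if $\|h\|_2=\infty$. Also, $\rho(\mathbb L)=\|m\|_2^2$ when this is finite. Define

$$\hat\phi_\pm(s)=(s+1/b)^{-2/3}\pm\frac{12b}{s+b}.$$

As $b\downarrow0$, we have $\|\phi_\pm\|_2\to0$ and $\hat\phi_\pm(0)\to\pm12$. For small $b$, the function $\hat\phi_\pm$ therefore takes the value $\pm6$ at some positive $s$.

For (a), take $m=\phi_+$. Then $\hat h$ has a positive pole, so $h\notin L^2$.

For (b), take $\hat m=\hat\phi_-/(1+\hat\phi_-/6)$. This has a positive pole, while $h=\phi_-$. Assumption 1 holds because $|\hat\phi_-|<3$ on a right half-plane. Finally, $m$ is $\phi_-$ minus one sixth of the convolution of $\phi_-$ with $m$, so $m\in L^p[0,1]$ for $p<3$. ∎

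## VI. Cell Operators and the Conversion Technique

This section proves Theorem 1. We solve the loop exactly inside each cell and treat the result as an operator-valued gain, in the manner of lifting for sampled-data systems [10].

### A. The Cell Operator

Write $\eta=\eta(\Delta)$, which tends to zero with $\Delta$. The $d$-fold convolution $|M|^{\star d}$ satisfies

$$\int_0^\Delta|M|^{\star d}dt\le e^{\lambda\Delta}\Big(\frac{\eta}{\sqrt{2\lambda}}\Big)^d=\Big(\frac{e\Delta\eta^2}{d}\Big)^{d/2},\qquad\lambda=\frac d{2\Delta}.\tag{8}$$

On a cell of length $\Delta$, the gain $\Xi$ has the law of $\sqrt{\theta/\Delta}\,Z$. Define on $L^2[0,\Delta]$ the operator

$$\mathcal K_\Delta=(I-\Xi\mathcal M)^{-1}\Xi=\sum_{d\ge0}(\Xi\mathcal M)^d\,\Xi.$$

We have $\mathbb E|\xi|^{2j}\le(Cj)^j$. By (8), the norm of the term with index $d\ge1$ has root mean square at most $\Delta^{-1/2}(C\eta)^d$. For small $\Delta$, it follows that

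$$\mathbb E\|\mathcal K_\Delta-\Xi\|_\Delta^2\le C\eta^2/\Delta.\tag{9}$$

Let $\Phi_k$ be the impulse response of $Q_k(\hat M)$. The mean $\bar{\mathcal K}_\Delta=\mathbb E\mathcal K_\Delta$ is convolution with

$$K_\Delta=\sum_{k\ge1}\theta^k\Delta^{-k}\Phi_k,\tag{10}$$

and the series converges in $L^1[0,\Delta]$. The cell average of its response to a constant vector $c$ is $G_\Delta c$, where

$$G_\Delta=\sum_{k\ge1}\theta^kg_k(\Delta),\qquad g_k(\Delta)=\frac1{\Delta^{k+1}}\int_0^\Delta(\Delta-t)\Phi_k(t)\,dt.\tag{11}$$

Note that $|g_k(\Delta)|\le\Delta^{-k}\|\Phi_k\|_\Delta$ and $|G_\Delta|\le\|K_\Delta\|_\Delta$.

On a partition, split $\mathcal M=\mathcal M^{\rm in}+\mathcal M^{\rm out}$ according to whether $\tau$ lies in the cell of $t$ or in an earlier cell. Let $\mathcal K$ and $\bar{\mathcal K}$ be the block diagonal operators formed from the cell operators and their means. Then (2) becomes

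$$x=f+\mathcal M^{\rm out}\mathcal Kx,\qquad dr_{\mathcal P}=\mathcal Kx\,dt,\qquad y_{\mathcal P}=x+\mathcal M^{\rm in}\mathcal Kx.\tag{12}$$

Let $\mathcal F_t$ be the filtration of $\boldsymbol\gamma$. If $f$ is random and independent of $\boldsymbol\gamma$, include it in $\mathcal F_0$. Let $\mathcal X_{\mathcal P}$ consist of the square-integrable processes whose restriction to each $I_j$ is $\mathcal F_{t_j}$-measurable. The $j$th block of $\mathcal K$ is independent of $\mathcal F_{t_j}$. Induction over the cells shows that $x\in\mathcal X_{\mathcal P}$ for fine partitions.

### B. Convergence of the Interpolated Loop

**Proposition 1.** *Suppose that $\|K_\Delta\|_\Delta$ is bounded as $\Delta\to0$. Take partitions with $|\mathcal P|\to0$ such that the step function $G_{\mathcal P}$, equal to $G_{\Delta_j}$ on $I_j$, converges in measure to a constant $G$. Then (4) holds along these partitions.*

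*Proof.* Here $\eta=\eta(|\mathcal P|)$. Write $\mathcal K=\Xi+\bar{\mathcal K}+\mathcal E$. The blocks of $\Xi$ and $\mathcal E$ have mean zero. For $u\in\mathcal X_{\mathcal P}$ and a deterministic matrix function $\phi\in L^2$, the contributions of different cells to $\int\phi\,\mathcal Eu$ are orthogonal. Independence and (9) give

$$\mathbb E\Big|\int_0^T\phi\,\mathcal Eu\,dt\Big|^2\le C\eta^2\sum_j\frac1{\Delta_j}\int_{I_j}|\phi|^2dt\ \ \mathbb E\int_{I_j}|u|^2dt.\tag{13}$$

The same bound holds for $\Xi$ without the factor $\eta^2$.

*1) A uniform contraction.* In (13), take $\phi(\tau)=M(t-\tau)$ on the cells preceding that of $t$, and integrate against $e^{-2\lambda t}dt$. Use Young's inequality for the part $\bar{\mathcal K}$. For $\lambda|\mathcal P|\le1$ we obtain

$$|\!|\!|\mathcal M^{\rm out}\mathcal Ku|\!|\!|_\lambda\le C\big(\|e^{-\lambda t}M\|_{L^2[0,T]}+\|e^{-\lambda t}M\|_{L^1[0,T]}\big)|\!|\!|u|\!|\!|_\lambda,$$

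with $C$ independent of $\lambda$. Fix $\lambda$ so that the factor on the right is at most $1/2$. All limits of processes below are in this norm.

*2) Consistency.* Let $y$ solve (3). Let $u$ be its orthogonal projection in $L^2(\Omega\times[0,T])$ onto the elements of $\mathcal X_{\mathcal P}$ that are constant on cells. Elementary predictable processes are dense, so $u\to y$. We treat the three parts of $\mathcal M^{\rm out}\mathcal Ku$ in turn.

First, $\mathcal M^{\rm out}\mathcal Eu\to0$ by (13).

Second, $(\mathcal M^{\rm out}\Xi u)(t)$ is the Itô integral $\int_0^tM_{\mathcal P}(t,\tau)\,d\Gamma(\tau)u(\tau)$, where

$$M_{\mathcal P}(t,\tau)=\mathbf 1_{\{t\ge t_{j+1}\}}\frac1{\Delta_j}\int_{I_j}M(t-\tau')\,d\tau',\qquad\tau\in I_j.$$

Continuity of translation in $L^2$, together with $\eta\to0$, gives

$$\sup_\tau\|M_{\mathcal P}(\cdot,\tau)-M(\cdot-\tau)\|_{L^2[0,T]}\to0.$$

By the Itô isometry, this part tends to $\mathcal M(d\Gamma\diamond_Iy)$.

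Third, let $\Pi$ denote averaging over cells. Then $\Pi\bar{\mathcal K}u=G_{\mathcal P}u\to Gy$, and

$$\mathcal M^{\rm out}\bar{\mathcal K}u=\mathcal MG_{\mathcal P}u+\big(\mathcal M(I-\Pi)-\mathcal M^{\rm in}\big)\bar{\mathcal K}u.$$

The operator $\mathcal M$ is compact on $L^2[0,T]$, and the orthogonal projections $\Pi$ tend strongly to $I$. Hence $\|\mathcal M(I-\Pi)\|\to0$. The $j$th block of $\mathcal M^{\rm in}$ has norm at most $\eta\sqrt{\Delta_j}$. So this part tends to $\mathcal MGy$.

Together these give $f+\mathcal M^{\rm out}\mathcal Ku-u\to0$. Step 1 then yields $x-u\to0$.

*3) The loop signals.* By independence and (9), $|\!|\!|\mathcal M^{\rm in}\mathcal Kx|\!|\!|_\lambda\le C\eta|\!|\!|x|\!|\!|_\lambda$. Hence $y_{\mathcal P}\to y$.

For bounded $\psi$, (13) and the bound on $\bar{\mathcal K}$ show that $\int\psi^*\mathcal K(x-u)$ and $\int\psi^*\mathcal Eu$ tend to zero in mean square. What remains of $\int\psi^*dr_{\mathcal P}$ is

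$$\int(\Pi\psi)^*d\Gamma\diamond_Iu+\int\psi^*G_{\mathcal P}u\,dt+\int(\psi-\Pi\psi)^*\bar{\mathcal K}u\,dt.$$

The functions $\Pi\psi$ are uniformly bounded and tend to $\psi$ in $L^2$. The expression therefore tends to $\int\psi^*dr$. ∎

**Proposition 2.** *If $(M,\theta\mathbf\Gamma)$ is convertible, then $\|K_\Delta\|_{\Delta/2}$ is bounded as $\Delta\to0$.*

*Proof.* Use the partition of $[0,1]$ with step $\Delta$. By (12) and independence, the mean of $dr_{\mathcal P}/dt$ is

$$\mathcal A_\Delta f=\bar{\mathcal K}(I-\mathcal M^{\rm out}\bar{\mathcal K})^{-1}f.$$

This is a bounded causal operator. By (4), $\int\psi^*\mathcal A_\Delta f$ converges for every $f\in L^2$ and $\psi\in L^\infty$. Apply the uniform boundedness principle twice, along arbitrary sequences $\Delta\to0$. This gives $\|\mathcal A_\Delta\|_{L^2\to L^1}\le C_0$ for small $\Delta$. By causality, the same bound holds on each $[0,\tau]$.

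Fix $\tau$ with $C_0\eta(\tau)\le1/2$. For $u\in L^2$, take $f=u-\mathcal M^{\rm out}\bar{\mathcal K}u$, so that $\mathcal A_\Delta f=\bar{\mathcal K}u$. Young's inequality gives

$$\|\bar{\mathcal K}u\|_{L^1[0,\tau]}\le C_0\|u\|_{L^2[0,\tau]}+\tfrac12\|\bar{\mathcal K}u\|_{L^1[0,\tau]}.$$

Apply this to the real and imaginary parts of $e^{i\omega t}c$, for coordinate vectors $c$. The $\lfloor\tau/\Delta\rfloor$ full cells contribute equally, so

$$\frac1\Delta\int_0^\Delta\Big|\int_0^tK_\Delta(v)e^{-i\omega v}dv\Big|\,dt\le C\qquad\text{for all }\omega.$$

The average of the inner integral over $t\in[\Delta/2,\Delta]$ is thus bounded by $2C$. That average is the Fourier transform of a kernel equal to $K_\Delta$ on $[0,\Delta/2]$. Plancherel's theorem completes the proof. ∎

### C. Reduction to Finitely Many Terms

By Wick's formula, the entries of $Q_k$ are polynomials in the entries of $N$ and $\mathbf\Gamma$. By Hilbert's basis theorem, the ideal they generate is already generated by those with $k\le\kappa$, for some $\kappa=\kappa(n)$. This defines $\kappa$.

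The next step follows the Bautin ideal method, as developed by Françoise and Yomdin [11]. Here the coefficients grow like $k^k$, and (8) compensates for that growth. Set

$$b(\Delta)=\max_{k\le\kappa}\Delta^{-k}\|\Phi_k\|_\Delta.$$

**Proposition 3.** *There is a constant $C$ such that, whenever $k>\kappa$ and $\eta(\Delta)\le1$,*

$$\Delta^{-k}\|\Phi_k\|_\Delta\le C^k\eta^{2(k-\kappa)}\,b(\Delta).\tag{14}$$

*Proof.* Fix $\mathbf\Gamma$, and let $|q|_1$ be the sum of the absolute values of the coefficients of a polynomial $q$. An entry $q$ of $Q_k$ satisfies

$$|q|_1\le n^{2k}\,\mathbb E|\xi|^{2k}\le C^kk^k.$$

By Lemma B.1, $q=\sum_ia_iq_i$. Here each $q_i$ is an entry of some $Q_j$ with $j\le\kappa$, the polynomial $a_i$ is homogeneous of degree $2(k-j)$, and $|a_i|_1\le C^kk^k$.

Scalar convolutions commute, so we may substitute the entries of $M$ in this identity, with convolution as the product. By (8),

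$$\|a_i(M)\|_{L^1[0,\Delta]}\le C^kk^k\Big(\frac{e\Delta\eta^2}{2(k-j)}\Big)^{k-j}\le C^k\Delta^{k-j}\eta^{2(k-\kappa)},\tag{15}$$

where we used $k^k/(k-j)^{k-j}\le(ek)^j\le C^k$. Multiplying by $\|\Phi_j\|_\Delta\le\Delta^jb(\Delta)$ and summing over the fixed number of generators gives (14). ∎

For fixed $\theta$ and small $\Delta$, the terms with $k>\kappa$ in (10) and (11) therefore sum to $O(\eta^2b(\Delta))$.

### D. Proof of Theorem 1

*1) (c) implies (b).* By Lemma A.1, $b(\Delta)$ is bounded and $g_k(\Delta)\to L_k/(k+1)!$ for $k\le\kappa$. By Proposition 3, $\|K_\Delta\|_\Delta$ is bounded and $G_\Delta$ tends to (5). Proposition 1 now applies to every sequence of partitions with vanishing mesh. Moreover, (14) and Lemma A.1 give regularity with $L_k=0$ for $k>\kappa$.

*2) (b) implies (a).* This is immediate.

*3) (a) implies (c).* Apply Proposition 2 with cell length $2\Delta$, and then Proposition 3. At each of the given intensities,

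$$\Big\|\sum_{k\le\kappa}(\theta/2)^k\Delta^{-k}\Phi_k\Big\|_\Delta\le C+C\eta^2b(\Delta).$$

Inverting a Vandermonde matrix gives $b\le C+C\eta^2b$. Since $b(\Delta)$ is finite and $\eta\to0$, it is bounded as $\Delta\to0$. Hence $\|K_\Delta\|_\Delta$ and $G_\Delta$ are bounded at every intensity.

Fix one of the given intensities, and let $G'$ be a limit point of $G_\Delta$. Proposition 1, applied to partitions with the corresponding steps, gives (4) with gain $G'$. By uniqueness of the gain, $G'=G(\theta)$. Thus $G_\Delta$ converges at all $\kappa$ intensities. A second Vandermonde inversion shows that $g_k(\Delta)$ converges for $k\le\kappa$. Lemma A.1 gives (c).

*4) The $L^p$ statement.* Split the Laplace integral at an arbitrarily small time, and use Hölder's inequality on the first part. For $M\in L^p[0,1]$ with $2\le p<\infty$, this gives

$$\sup_{\operatorname{Re}s=\lambda}|\hat M(s)|=o\big(\lambda^{-(1-1/p)}\big),\qquad\lambda\to\infty.\tag{16}$$

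Hence $Q_k(\hat M)=o(\lambda^{-k})$ whenever $(2k-1)(1-1/p)\ge k$. For $p>2$, this condition is $k>\lceil1/(p-2)\rceil$. ∎

## VII. Independent Gains and Principal Minors

This section proves Theorem 2. Let $\mu(N)=\max_{S\ne\emptyset}|\det N_S|$.

**Proposition 4.** *For diagonal $\mathbf\Gamma$, fixed $k$, and complex $N$ with $|N|\le1$,*

$$Q_k(N)=\sum_{|S|=k}\sigma_S^2\,\Psi_S(N)+O\big(\mu(N)^2\big).\tag{17}$$

*The estimate holds for each coefficient, when both sides are viewed as polynomials in the $\sigma_i^2$.*

*Proof.* Treat $Z=\mathcal D(z)$ as a matrix of indeterminates, and write $z^S=\prod_{i\in S}z_i$. Then

$$\det(I-ZN)=1-q,\qquad q=-\sum_{S\ne\emptyset}z^S\det(-N_S).$$

Differentiating this identity with respect to the entries of $N$ gives

$$A:=\operatorname{adj}(I-ZN)\,Z=\sum_{S\ne\emptyset}z^S\operatorname{adj}(-N_S).$$

The formal series $F=\sum_{d\ge0}(ZN)^dZ$ satisfies $(1-q)F=A$. Hence

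$$F=A+qA+q^2F.$$

Take the part of degree $2k$ in $z$, put $z=\xi$, and take expectations. The left side becomes $Q_k(N)$.

By independence, $\mathbb E\xi^S=0$, while $\mathbb E[\xi^S\xi^{S'}]$ equals $\sigma_S^2$ if $S=S'$ and zero otherwise. So $A$ contributes nothing. The term $qA$ contributes the sum in (17), because $-\det(-N_S)\operatorname{adj}(-N_S)=\Psi_S(N)$. Every coefficient of $q^2F$ is $O(\mu^2)$. ∎

*Proof of Theorem 2.* Put $\lambda=\operatorname{Re}s$, $\delta=\lambda^{-1/2}$ and $N=\sqrt\lambda\,\hat M(s)$. By (16) with $p=2$, $N\to0$ uniformly as $\lambda\to\infty$. A homogeneous polynomial $R$ of degree $2k-1$ satisfies $R(N)=\delta\lambda^kR(\hat M(s))$. We also have

$$\operatorname{tr}\big(N\Psi_S(N)\big)=|S|(\det N_S)^2.\tag{18}$$

*1) Part (a).* Channels with $\sigma_i=0$ do not enter $Q_k$ and may be deleted. Take $s$ real, so that $N$ is real. By Theorem 1, $Q_k(N)=O(\delta)$ for each $k$. Equations (17) and (18) give

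$$\sum_{S\ne\emptyset}|S|\,\sigma_S^2(\det N_S)^2\le C|N|(\delta+\mu^2).$$

All terms on the left are nonnegative, so $\mu^2=o(\delta)$. For $k>n$ the sum in (17) is empty. Thus $Q_k(N)=o(\delta)$, which means $L_k=0$.

*2) Part (b), if.* Regularity gives $\Psi_S(N)=O(\delta)$. By (18), $\mu^2=o(\delta)$ uniformly in $\operatorname{Im}s$. Then (17) becomes

$$Q_k(\hat M)=\sum_{|S|=k}\sigma_S^2\,\Psi_S(\hat M)+o(\lambda^{-k}).$$

Theorem 1 gives convertibility and (6).

*3) Part (b), only if.* Let $R_S(N)$ be the coefficient of $\sigma_S^2$ in $Q_{|S|}(N)$. By polynomial interpolation, it is a fixed linear combination of the values of $Q_{|S|}(N)$ at finitely many diagonal covariances. Theorem 1 shows that $R_S(\hat M)$ is regular of order $|S|$.

By (17), $\Psi_S(N)=R_S(N)+O(\mu^2)$. Then (18) gives $\mu^2\le C|N|(\delta+\mu^2)$, so $\mu^2=o(\delta)$ uniformly. Therefore $\Psi_S(\hat M)=R_S(\hat M)+o(\lambda^{-|S|})$ is regular of order $|S|$. ∎

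## VIII. Conclusion

Under piecewise linear interpolation of the noise, the conversion rule of Filo and Bamieh extends to $L^3$ impulse responses for which $\mathbf\Gamma\circ M$ has a limit at the origin. It does not extend to any $L^p$ with $p<3$. In the square-integrable class it is the first term of a polynomial, whose degree is at most $n$ for independent gains and can be exponential in $n$ for repeated gains.

Two questions remain open. Our proof gives no explicit upper bound on $\kappa(n)$. We also do not know whether a degree larger than $n$ can occur with a positive definite covariance.

## References

[1] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.

[2] E. Wong and M. Zakai, "On the convergence of ordinary integrals to stochastic integrals," *Ann. Math. Statist.*, vol. 36, 1965.

[3] C. Tudor, "Wong–Zakai type approximations for stochastic differential equations driven by a fractional Brownian motion," *Z. Anal. Anwend.*, vol. 28, pp. 165–182, 2009.

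[4] W. Lee, J. Jang, and H. Park, "Wong–Zakai convergence and FNO learning for stochastic Volterra equations," arXiv:2610.18939, 2026.

[5] C. Bayer, P. K. Friz, P. Gassiat, J. Martin, and B. Stemper, "A regularity structure for rough volatility," *Math. Finance*, vol. 30, 2020.

[6] H. J. Sussmann, "Limits of the Wong–Zakai type with a modified drift term," in *Stochastic Analysis*, Academic Press, 1991.

[7] M. Hairer and É. Pardoux, "A Wong–Zakai theorem for stochastic PDEs," *J. Math. Soc. Japan*, vol. 67, 2015.

[8] G. Weiss, "Transfer functions of regular linear systems. Part I: Characterizations of regularity," *Trans. Amer. Math. Soc.*, vol. 342, 1994.

[9] H. Derksen, A. van den Essen, and W. Zhao, "The Gaussian moments conjecture and the Jacobian conjecture," *Israel J. Math.*, vol. 219, 2017.

[10] B. Bamieh and J. B. Pearson, "A general framework for linear periodic systems with applications to $H^\infty$ sampled-data control," *IEEE Trans. Automat. Control*, vol. 37, 1992.

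[11] J.-P. Françoise and Y. Yomdin, "Bernstein inequalities and applications to analytic geometry and differential equations," *J. Funct. Anal.*, vol. 146, 1997.

## Appendix

### A. Regularity in the Time Domain

The following lemma is a higher-order version of the equivalence in [8].

**Lemma A.1.** *Let $e^{-at}\Phi\in L^1(\mathbb R^+)$ for some $a\ge0$, and put $g(\Delta)=\Delta^{-k-1}\int_0^\Delta(\Delta-t)\Phi(t)\,dt$. Then $\hat\Phi$ is regular of order $k$ with limit $L$ if and only if $\|\Phi\|_\Delta=O(\Delta^k)$ and $g(\Delta)\to L/(k+1)!$ as $\Delta\to0$.*

*Proof.* Suppose $\hat\Phi$ is regular. Exponential weighting and Plancherel's theorem give

$$\|\Phi\|_\Delta\le e\sup_{\operatorname{Re}s=1/\Delta}|\hat\Phi(s)|=O(\Delta^k).$$

Laplace inversion gives

$$g(\Delta)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{e^z}{z^2}\,\Delta^{-k}\hat\Phi(z/\Delta)\,dz.$$

For small $\Delta$, the functions $\Delta^{-k}\hat\Phi(z/\Delta)$ are uniformly bounded on $\operatorname{Re}z>1/2$. They tend to $Lz^{-k}$ for real $z$, hence throughout that half-plane by Vitali's theorem. Dominated convergence gives $g(\Delta)\to L/(k+1)!$.

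Conversely, put

$$\Theta_\omega(t)=\int_0^t(t-v)\Phi(v)e^{-i\omega v}dv.$$

This is the pairing on $[0,t]$ of $e^{i\omega v}$ with its image under convolution by $\Phi$. Hence $|\Theta_\omega(t)|\le t\|\Phi\|_t\le Ct^{k+1}e^{at}$ for all $t$ and $\omega$. The identity

$$\hat\Phi(\lambda+i\omega)=\lambda^2\int_0^\infty e^{-\lambda t}\Theta_\omega(t)\,dt$$

gives the half-plane bound. At $\omega=0$ it reads

$$\lambda^k\hat\Phi(\lambda)=\int_0^\infty e^{-v}v^{k+1}g(v/\lambda)\,dv,\tag{19}$$

which tends to $L$ by dominated convergence. ∎

### B. Polynomial Division with Bounds

This is a polynomial form of Hironaka's division theorem. We include the short proof.

**Lemma B.1.** *Fix homogeneous real polynomials $q_1,\dots,q_r$. There is a constant $C$ such that every homogeneous $q$ of degree $d\ge1$ in their ideal can be written as $\sum_ia_iq_i$, with $a_i$ homogeneous of degree $d-\deg q_i$ and $|a_i|_1\le C^d|q|_1$.*

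*Proof.* Take a finite monic Gröbner basis for the lexicographic order. Give the variables weights $\rho_1\gg\rho_2\gg\dots\gg1$, and set

$$\Big|\sum c_\alpha x^\alpha\Big|_\rho=\sum|c_\alpha|\rho^\alpha.$$

The weights can be chosen so that, in each basis element, the nonleading terms together have at most half the weight of the leading monomial.

Divide $q$ by the basis. Each step removes a term of some weight $w$ and adds terms of total weight at most $w/2$. The coefficient of the multiplier used in that step is at most $w$ in absolute value. The division ends with remainder zero. The multipliers therefore have total coefficient norm at most

$$2|q|_\rho\le2\rho_1^d|q|_1.$$

Finally, express each basis element in a fixed way through the $q_i$, and keep only the terms of degree $d$. ∎

### C. Convergence of the Output Alone

**Lemma C.1.** *Suppose that no nonzero vector $c$ satisfies $M(t)c=0$ almost everywhere. Suppose also that, at $\kappa$ distinct intensities, the first limit in (4) holds for all $T$ and $f$ with some gains $G(\theta)$. Then $L_1,\dots,L_\kappa$ exist and (5) holds at these intensities.*

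*Proof.* Choose $T$ so that $\mathcal M$ is injective on constant inputs over $[0,T]$. Use the partition of $[0,T+1]$ with step $\Delta$, and restrict to $[0,T]$ by causality.

*1) The cell gains converge on average.* Fix one of the intensities. The operators $\mathcal R_\Delta:f\mapsto\mathbb Ey_{\mathcal P}$ tend strongly to $\mathcal R=(I-\mathcal MG)^{-1}$, so they are uniformly bounded for small $\Delta$. Also $\|\mathcal M^{\rm in}\bar{\mathcal K}\|\le C\eta^2$ by (9).

For a constant unit vector $c$, take $f=c-\mathcal M^{\rm out}\bar{\mathcal K}c$ in (12). Then $\mathbb Ex=c$, and

$$\mathcal R_\Delta\big(c-\mathcal MG_\Delta c-\mathcal Mu\big)=c+o(1),\qquad u=\bar{\mathcal K}c-G_\Delta c.\tag{20}$$

The function $u$ is $\Delta$-periodic, with mean zero and mean square at most $C\eta^2/\Delta$. Put $M_t=M\mathbf 1_{[0,t]}$. Expanding $u$ in a Fourier series and applying Cauchy–Schwarz gives $\|\mathcal Mu\|^2_{L^2}\le C\eta^2\chi(\Delta)$, where

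$$\chi(\Delta)=\frac1\Delta\int_0^T\sum_{l\ne0}|\hat M_t(2\pi il/\Delta)|^2dt.$$

We have $\int_{\epsilon/2}^\epsilon\chi\,d\Delta\le C\epsilon$. This follows from the substitution $\nu=l/\Delta$, Plancherel's theorem, and the bound $\sum_{x/2\le l\le x}1/l\le2$.

Strong convergence is uniform on bounded subsets of a finite-dimensional space, and $\mathcal R(c-\mathcal MGc)=c$. So (20) gives

$$\|\mathcal R\mathcal M(G_\Delta-G)c\|_{L^2}\le o(1)\big(1+|G_\Delta|+\sqrt\chi\big).$$

By injectivity, $|G_\Delta-G|\le o(1)(1+\sqrt\chi)$. Therefore

$$\frac1\epsilon\int_{\epsilon/2}^\epsilon|G_\Delta-G|\,d\Delta\to0.\tag{21}$$

*2) The coefficients converge on average.* Let $\sum_{k\le\kappa}\theta^kc_k$ interpolate the given gains, and set

$$\tilde b(\epsilon)=\max_{k\le\kappa}\epsilon^{-k-2}\int_0^\epsilon t^{k+1}|g_k(t)|\,dt.$$

The function $t^{k+1}g_k(t)$ is the second primitive of $\Phi_k$, and taking primitives commutes with convolution. Thus (15) gives, for $k>\kappa$,

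$$\frac1\epsilon\int_{\epsilon/2}^\epsilon|g_k|\,dt\le C^k\eta(\epsilon)^{2(k-\kappa)}\,\tilde b(\epsilon).$$

Combining this with (21) and a Vandermonde inversion yields

$$\frac1\epsilon\int_{\epsilon/2}^\epsilon|g_k-c_k|\,dt\le o(1)\big(1+\tilde b(\epsilon)\big),\qquad k\le\kappa.\tag{22}$$

It follows that $\tilde b(\epsilon)\le\frac18\tilde b(\epsilon/2)+C+o(1)\tilde b(\epsilon)$. For small $\epsilon$, this gives $\tilde b(\epsilon)\le C+\frac14\tilde b(\epsilon/2)$. By (8), $\tilde b(\epsilon)=O(\epsilon^{-1/2})$, so iteration shows that $\tilde b$ is bounded.

Summing (22) over dyadic intervals now gives

$$\int_0^\epsilon t^{k+1}|g_k-c_k|\,dt=o(\epsilon^{k+2}).$$

An integration by parts in (19) yields $L_k=(k+1)!\,c_k$. ∎
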